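# The Exact Price of Uniformly Conservative Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly conservative exploration requires that no episode lose more than a budget $\eta$ relative to a baseline policy that is refit to all data collected so far. This constraint is known to be compatible with learning in ergodic MDPs. We determine what it costs in general. The *depth* of a policy is the least reward deficit that must be accepted to reach a state where the policy can be improved. For finite MDPs with step-dependent dynamics, and all but finitely many budgets, we prove that the optimal long-run loss per episode, in the worst case over offline data and baselines, equals the suboptimality of the worst policy that is too deep to escape. Each MDP therefore has a critical budget. Below it, every conservative algorithm has linear regret. Above it, the unconstrained minimax rate is attainable. One polynomial-time algorithm achieves the optimal loss on both sides without knowing the MDP. We also bound the price at every finite number of episodes, with upper and lower bounds given by the same formula. The upper bound extends to continuous states.

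## 1 INTRODUCTION

When reinforcement learning is used to choose treatments or lessons, each episode belongs to one person. A guarantee on average performance does not protect that person, since a learner may sacrifice one episode to benefit later ones.

Xu et al. (2023) proposed *uniformly conservative exploration* to prevent this. Before each episode, an offline algorithm computes a baseline policy from all available data. The learner must keep the total shortfall of its actions relative to this baseline below a budget $\eta$, along the trajectory that actually occurs. With $S$ states, $A$ actions, horizon $H$ and $N$ episodes, their regret bound has leading term $\tilde O(H^{7/2}S\sqrt{AN}/\eta)$. They assume that one action never costs any policy more than $\eta/2$, and that every policy travels between any two states in at most $H/2$ expected steps.

The second assumption is restrictive. Under a stationary policy some state has mean return time at least $S$, so the assumption forces $H\ge 2(S-1)$. Their sepsis model has $S=750$ and $H=20$. Moreover, a sufficient condition does not answer the question facing whoever sets the budget:

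> *In a given MDP, how much reward must the population give up so that no individual loses more than $\eta$?*

We answer this question. Suppose one deviation from the baseline is known to cost at most $c$. For a policy $b$, let $\Delta(b)$ be its suboptimality. Let its *depth* $D(b)$ be the least deficit, relative to $b$, of a path to a state where $b$ can be improved. We show that the optimal long-run loss per episode is
$$\max\{\Delta(b): D(b)+c>\eta\},$$
where $b$ ranges over the policies for which one deviation costs at most $c$.

It is not hard to see why such a policy is a trap. Once it is the baseline, the learner cannot afford any experiment that would refute it. The challenge is to show that there is no other obstacle. The learner does not know the deficits, and the baseline can change in every episode. The only affordable experiments may also look unprofitable in every plausible model, in which case ordinary optimism never runs them.

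We use two ideas. First, we round the current baseline to a nearby policy that can be improved only where the data are insufficient. Either this policy is a trap, or its cheapest escape route can be certified from the data up to the first poorly understood state. Second, our planner values reaching such a state far above any attainable reward.

Our contributions are as follows:

- We identify the exact long-run loss, and hence the critical budget, of finite MDPs with step-dependent dynamics. We also bound the price from both sides for every $N$ (Theorem 4.8).
- We give a polynomial-time algorithm that attains this loss up to $\tilde O(\sqrt N)$ total regret. Above the critical budget, its regret is $\tilde O(H\sqrt{SAN})$ for large $N$. The analysis also covers continuous states (Theorem 4.3).
- We prove a lower bound that holds MDP by MDP, including for the baseline of Xu et al. with a suitable offline dataset (Theorem 4.6).

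## 2 PROBLEM FORMULATION

**Preliminaries.** An MDP $M$ has states $\mathcal S$, a set of $A$ actions, horizon $H$ and initial state $s_1$. Its transitions $P$ and rewards $R(s,a)\in[0,1]$ are unknown. The state at step $t$ lies in a known set $\mathcal S_t$, and "for all $t,s$" refers to $s\in\mathcal S_t$. The MDP is *tabular* if $S=|\mathcal S|$ is finite. It is *stationary* if every $\mathcal S_t=\mathcal S$, and *layered* if the $\mathcal S_t$ are disjoint. Layered MDPs are the standard model of step-dependent dynamics, and any MDP becomes layered when $t$ is appended to the state.

Policies may be randomized and history dependent. We write $\Pi$ for the deterministic Markov policies, and $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. For $b\in\Pi$, with $V_{H+1}^b=0$, define
$$g_t^b(s,a)=V_t^b(s)-Q_t^b(s,a).$$
By telescoping (Kakade and Langford, 2002), the expected sum of $g^b$ from any step onward is the value of $b$ at that step minus the expected remaining reward. Hence, for every policy $\pi$ and stopping time $\sigma\le H+1$,
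$$\Big|\Delta(\pi)-\Delta(b)-\mathbb E^\pi\sum_{t<\sigma}g_t^b(s_t,a_t)\Big|\le H\,\mathbb P^\pi(\sigma\le H).\tag{1}$$

The learner starts with an offline dataset of at most $NH$ transitions from $M$, possibly empty. Before episode $k\in[N]$ it receives a baseline $\bar\pi^k\in\Pi$, which may be any function of the data so far. It then runs a policy $\pi^k$.

**Estimated model.** Let $M(s,a)$ be the law of the reward and next state. Let $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance, so that total variation is at most $\sqrt2h$. Before episode $k$, the data give a model $\hat M_k$ with rewards in $[0,1]$ and widths $w_k(s,a)\in[0,1]$. We require that, with probability at least $1-\delta$,
$$h^2\big(M(s,a),\hat M_k(s,a)\big)\le w_k(s,a)\quad\text{for all }k,s,a.\tag{2}$$
We also require that, for some $d\ge1$, every run satisfies
$$\sum_{k=1}^N\min\Big\{1,\;16H^2\sum_{t=1}^Hw_k(s_{k,t},a_{k,t})\Big\}\le d.\tag{3}$$

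In the tabular case, $\hat M_k$ is the empirical model, chosen arbitrarily at unvisited pairs. With visit counts $n_k$ and $L=\log(6SAH^2N/\delta)$, we take
$$w_k=\min\{1,SL/n_k\},\qquad d=32H^2S^2AL^2.$$
Appendix A.1 verifies (2) and (3). Section 5 treats a continuous model.

**Assumptions.** We make no reachability assumption. Both of our assumptions concern the baseline. The first bounds the cost of a single deviation, without which an untried action could exceed the budget by itself. Let $\Pi_c=\{b\in\Pi:g_t^b(s,a)\le c\text{ for all }t,s,a\}$.

**Assumption 2.1.** $\bar\pi^k\in\Pi_c$, for a known $c\in(0,\eta)$.

Xu et al. require this of *every* policy, with $c=\eta/2$. The second assumption says that the baseline does not ignore an improvement that the data have established. Define
$$u_{k,t}(s)=\max_a\ \hat{\mathbb E}\Big[\sum_{i=t}^H\sqrt{w_k(s_i,a_i)}\ \Big|\ s_t=s,\ a_t=a\Big],$$
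where the rollout is drawn from $\hat M_k$ and follows $\bar\pi^k$ after step $t$.

**Assumption 2.2.** For a constant $G\ge H$, we have $-g_t^{\bar\pi^k}(s,a)\le G\,u_{k,t}(s)$ for all $t,s,a$.

When (2) holds, this is true of value iteration in $\hat M_k$ with any reward penalty between $0$ and $(G-3H)\sqrt{w_k}$ (Appendix A.2). In particular, it holds for the pessimistic baseline of Xu et al. with $G=\tilde O(H\sqrt S)$.

**Uniformly conservative exploration.** Call an episode *admissible* if its baseline satisfies both assumptions.

**Definition 2.3.** An algorithm is *uniformly conservative* if, for every MDP in the model class, offline dataset and baseline rule, with probability at least $1-\delta$ every admissible episode $k$ satisfies
$$\sum_{t=1}^H\big[g_t^{\bar\pi^k}(s_{k,t},a_{k,t})\big]_+\le\eta.\tag{4}$$

**Regret.** We define $\rho=\mathbb E\sum_{k\text{ admissible}}\Delta(\pi^k)$. This is the usual expected regret when the assumptions hold throughout. Counting only admissible episodes ensures that our lower bound cannot exploit a baseline that breaks them.

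**Traps.** Fix $b\in\Pi$. Call $(t,s)$ *improvable* if $g_t^b(s,a)<0$ for some $a$. Along a rollout, let $\tau$ be the first step at an improvable state, with $\tau=H+1$ if there is none. Let $Z=\sum_{t<\tau}g_t^b(s_t,a_t)$, a sum of nonnegative terms.

**Definition 2.4.** A *$\beta$-probe* of $b$ is a policy with $Z\le\beta$ along every history. The *escape cost* of $b$ is
$$\kappa_\beta(b)=\inf_\pi\frac{\Delta(b)+\mathbb E^\pi Z}{\mathbb P^\pi(\tau\le H)},$$
taken over $\beta$-probes with $\mathbb P^\pi(\tau\le H)>0$. It is $\infty$ if there are none. In a tabular MDP, the *depth* $D(b)$ is the minimum of $Z$ over paths of positive probability from $s_1$ to an improvable state.

The escape cost is the regret paid per arrival at an improvable state. In a tabular MDP, $\kappa_\beta(b)<\infty$ exactly when $D(b)\le\beta$, since a probe can follow a minimizing path and switch to $b$ upon leaving it. With the convention that an empty maximum is $0$, define
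$$\ell(\eta,c)=\max\{\Delta(b):b\in\Pi_c,\ D(b)+c>\eta\},$$
$$\Phi_N(\eta,c)=\max_{b\in\Pi_c}\ \min\{N\Delta(b),\ \kappa_{\eta-c}(b)\}.$$
The minimum in $\Phi_N$ compares the cost of staying at $b$ with the cost of leaving it. Neither quantity refers to data or to a learning algorithm.

## 3 ALGORITHM

The algorithm charges each action an upper bound on its deficit. It then plans over policies whose charges fit within the budget, in a model that pays a large prize $\Lambda$ for gathering new information. We omit the episode index below.

> **Algorithm 1** (inputs $\eta,c,N,\Lambda$)
>
> For each episode $k=1,\dots,N$:
>
> 1. Receive $\bar\pi$, and compute $\hat M$, $w$ and $u$ from the data.
> 2. Compute the charges $\bar g$ by (5) and the values $W$ by (6).
> 3. Set $z=0$. For $t=1,\dots,H$, play a maximizer $a_t$ of (6) at $(s_t,z)$ and add $\bar g_t(s_t,a_t)$ to $z$.
> 4. Add the rollout to the data.

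**Charges.** Let $\hat g$ be $g^{\bar\pi}$ computed in $\hat M$. The baseline's own action has charge $0$. Any other action has charge
$$\bar g_t(s,a)=\min\big\{c,\ [\hat g_t(s,a)+3Hu_t(s)]_+\big\},\tag{5}$$
rounded up to a multiple of $1/(HN)$. A policy is *certified* if its charges sum to at most $\eta$ along every history.

**Policy construction.** Let $\alpha(s,a)=\min\{1,16H^2w(s,a)\}$. Set $W_{H+1}=0$ and
$$W_t(s,z)=\max_{a:\ z+\bar g_t(s,a)\le\eta}\Big\{\alpha(s,a)\Lambda+(1-\alpha(s,a))\,\mathbb E_{(r,s')\sim\hat M(s,a)}\big[r+W_{t+1}(s',z+\bar g_t(s,a))\big]\Big\}.\tag{6}$$
The baseline action is always feasible. Because of the rounding, $z$ takes $\mathrm{poly}(H,N)$ values, so the tabular algorithm runs in polynomial time.

**Interrupted rollouts.** To interpret (6), imagine that each action interrupts the rollout with probability $\alpha(s_t,a_t)$, before the reward and transition occur. Real episodes are never interrupted. For a policy $\pi$ in $M$, let $q(\pi)$ be the probability of interruption and $v(\pi)$ the expected reward collected before it. Then
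$$V_1^\pi(s_1)-Hq(\pi)\le v(\pi)\le V_1^\pi(s_1).\tag{7}$$
Define $\hat q$ and $\hat v$ in the same way using $\hat M$. By dynamic programming, $\pi^k$ maximizes
$$J(\pi)=\hat v(\pi)+\Lambda\hat q(\pi)$$
over all certified policies.

## 4 THEORETICAL GUARANTEES

Let $\mathcal E_k$ be the event that (2) holds at episode $k$. In the tabular case it also includes a Bernstein bound, given in Appendix A.1. The event $\mathcal E=\bigcap_k\mathcal E_k$ has probability at least $1-\delta$.

We begin with the exploration constraint.

**Theorem 4.1.** *Algorithm 1 is uniformly conservative for every $\Lambda$.*

*Proof.* We use the following bound, proved in Appendix A.2.

**Lemma 4.2.** *On $\mathcal E_k$, we have $|g_t^{\bar\pi}(s,a)-\hat g_t(s,a)|\le3Hu_t(s)$ for all $t,s,a$.*

Together with Assumption 2.1, the lemma gives $[g^{\bar\pi}]_+\le\bar g$. The charges sum to at most $\eta$, so (4) holds on $\mathcal E$. ∎

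Next, we bound the regret. The algorithm does not need to know $\epsilon$, $K$ or $G$ below.

**Theorem 4.3.** *Let $0<\epsilon\le\min\{1,\eta-c\}$ and $K\ge0$. Define*
$$\Gamma=(56H^3G/\epsilon)^2,\qquad \ell_K=\sup\{\Delta(b):b\in\Pi_{c+\epsilon},\ \kappa_{\eta-c-\epsilon}(b)\ge K\}.$$
*If $\Lambda\ge\Gamma(K+H)$, then Algorithm 1 satisfies*
$$\rho\le N\ell_K+\frac{NH}{\Lambda}+3\Lambda d+\delta NH.\tag{8}$$
*In the tabular case it also satisfies*
$$\rho\le\Big(1+\frac{6H}{\Lambda}\Big)N\ell_K+\frac{6N}{S\Lambda}+3\Lambda d+\delta NH.\tag{9}$$

*Proof.* If $\epsilon<2/N$, then $3\Lambda d\ge NH$ and both bounds are trivial. So assume $\epsilon\ge2/N$, and note that $\Lambda\ge16H$. Fix an admissible episode $k$ in which $\mathcal E_k$ holds.

The first lemma controls the planning error for all policies at once. We need this uniformity because the certified set depends on the data and need not contain an optimal policy.

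**Lemma 4.4.** *Every policy $\pi$ satisfies $q(\pi)/2\le\hat q(\pi)\le2q(\pi)$, from any starting step and state. From $s_1$, it also satisfies*
$$|v(\pi)-\hat v(\pi)|\le\tfrac14\Lambda q(\pi)+\mu\Delta(\pi)+\nu$$
*with $(\mu,\nu)=(0,H/(8\Lambda))$. In the tabular case this also holds with $(\mu,\nu)=(2H/\Lambda,\,2/(S\Lambda))$.*

We give a proof in Appendix A.3. The next lemma is the main step. It finds a certified policy whose regret is accounted for either by a trap or by the information it gathers.

**Lemma 4.5.** *Some certified policy $\pi$ satisfies $\Delta(\pi)\le\ell_K+\frac18\Lambda q(\pi)$.*

We give a proof in Appendix A.4. For this policy, combine (7) and Lemma 4.4 with $H\le\Lambda/16$ and $\mu\le1/8$:
$$J(\pi)\ge V_1^*(s_1)-(1+\mu)\Delta(\pi)+\tfrac3{16}\Lambda q(\pi)-\nu\ge V_1^*(s_1)-(1+\mu)\ell_K-\nu.$$
For the policy that is played, the same two facts give
$$J(\pi^k)\le V_1^*(s_1)-(1-\mu)\Delta(\pi^k)+\tfrac94\Lambda q(\pi^k)+\nu.$$
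Since $J(\pi^k)\ge J(\pi)$ and $\mu\le1/8$, it follows that
$$\Delta(\pi^k)\le(1+3\mu)\ell_K+3\nu+3\Lambda q(\pi^k).$$

The probability $q(\pi^k)$ is at most the conditional expectation of the $k$th term of (3). Thus $\mathbb E\sum_kq(\pi^k)\le d$. Episodes in which $\mathcal E_k$ fails contribute at most $\delta NH$. Summing over $k$ with the two choices of $(\mu,\nu)$ gives (8) and (9). ∎

We now show that every trap must be paid for. We assume that rewards are at least $c$. This is a normalization, since replacing $R$ by $(R+c)/(1+c)$ scales all deficits and regrets by the same factor. It prevents the learner from deducing, from the reward range alone, that an untried action costs less than $c$.

**Theorem 4.6.** *Let $M$ be layered and tabular with $R\ge c$. Let $b\in\Pi_c$ have $\Delta(b)>0$, and let $U$ be the set of pairs with $g^b(s,a)<0$. Suppose that:*

- *the offline data contain no pair in $U$;*
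- *with probability at least $1-\delta'$, every baseline issued before $U$ is first played has the same value function as $b$.*

*Then every algorithm that is uniformly conservative for layered MDPs on these states and actions satisfies*
$$\rho\ge(1-\delta-\delta')\Big(\frac1{N\Delta(b)}+\frac1{\kappa_{\eta-c}(b)}\Big)^{-1}-H.$$

*Proof.* Write $\beta=\eta-c$ and $\kappa=\kappa_\beta(b)$. Call an episode a *success* if $\tau\le H$ and $Z\le\beta$. Call episode $k$ *open* if no earlier episode was a success or played $U$, and $\bar\pi^1,\dots,\bar\pi^k$ all have value function $V^b$. Whether an episode is open is determined when it starts.

Open episodes are admissible. Indeed, their baselines have $g^{\bar\pi}=g^b\le c$. Each improvable state has an unvisited action, so there $u\ge1$ and $-g^b\le H\le Gu$.

First, we show that the learner cannot play $U$ without a success. Define $M'$ by changing each $(s,a)\in U$ to have
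$$P'(\cdot\mid s,a)=P(\cdot\mid s,b(s)),\qquad R'(s,a)=R(s,b(s))-c.$$
A policy with value function $V^b$ in $M$ only takes actions with $g^b=0$. It therefore avoids $U$ and has the same value function in $M'$. Its deficits in $M'$ equal $g^b$ outside $U$ and $c$ on $U$. They all lie in $[0,c]$, so open episodes are also admissible in $M'$.

Let $B$ be the event that an open episode plays $U$ without being a success. On $B$, the deficit in $M'$ is at least $Z+c>\eta$, so $B$ has probability at most $\delta$ in $M'$. The event $B$ is determined by the history through the first choice of a pair in $U$. This history has the same law in both MDPs. Hence $\mathbb P(B)\le\delta$ in $M$ as well.

Let $E_1$ be the event that some open episode is a success, and $E_2$ the event that all $N$ episodes are open. If neither occurs, then either $B$ occurs or the baseline's value function departs from $V^b$ before $U$ is played. Therefore
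$$\mathbb P(E_1)+\mathbb P(E_2)\ge1-\delta-\delta'.\tag{10}$$

Next, we bound the regret of an open episode $k$. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the past, and let $p_k$ be the conditional probability of success. Let $\sigma$ be the first step at which a success occurs or $U$ is played, with $\sigma=H+1$ if there is none. Note that $\tau\le\sigma$. Put
$$X_k=\Delta(b)+\mathbb E_k\sum_{t<\sigma}g_t^b(s_t,a_t).$$
The summands are nonnegative, so $X_k\ge\Delta(b)$. By (1), $\Delta(\pi^k)\ge X_k-H\,\mathbb P_k(\sigma\le H)$.

Now modify $\pi^k$ so that it switches permanently to $b$ instead of taking an action that would raise $Z$ above $\beta$. The result is a $\beta$-probe. It reaches an improvable state whenever $\pi^k$ succeeds, and its expected $Z$ is at most $X_k-\Delta(b)$. Hence $p_k\le X_k/\kappa$.

Finally, let $x=\mathbb E\sum_{k\text{ open}}X_k$. We have shown that $\mathbb P(E_1)\le x/\kappa$ and $\mathbb P(E_2)\le x/(N\Delta(b))$. At most one open episode has $\sigma\le H$, so $\rho\ge x-H$. The claim follows from (10). ∎

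The hypotheses hold with $\delta'=0$ and no offline data if $b$ is the status quo and is kept until one of its improving actions has been tried. They also hold for pessimistic value iteration after a warm start.

**Lemma 4.7.** *Suppose the baseline is computed by value iteration in the empirical model with penalty $C/\sqrt{\max\{1,n_k\}}$, where $C\ge2H$. There is an $n_0=O(C^2+L)$, with a constant depending only on $M$, such that $n_0$ offline samples of each pair outside $U$ yield the hypotheses of Theorem 4.6 with $\delta'=\delta$, provided $SAn_0\le NH$.*

We give a proof in Appendix A.5. The baseline of Xu et al. has this form, and for it $n_0$ is logarithmic in $N/\delta$.

We can now state the characterization. Set $\delta=1/N$. Let $\rho_N^*(M)$ be the infimum, over uniformly conservative algorithms, of the worst-case regret on $M$ over offline datasets and baseline rules. The algorithm may be tailored to $M$, but it must be conservative on every layered MDP with the same states and actions.

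**Theorem 4.8.** *Let $M$ be layered and tabular with $R\ge c$.*

*(i) For every $N$ and $0<\epsilon\le\min\{1,\eta-c\}$,*
$$\tfrac12\Phi_N(\eta,c)-2H\ \le\ \rho_N^*(M)\ \le\ 51HL\sqrt{SAN}+4d\Gamma\big(\Phi_N(\eta,c+\epsilon)+2H\big),$$
*where $d\Gamma=\tilde O(H^8G^2S^2A/\epsilon^2)$.*

*(ii) Suppose $\eta\ne D(b)+c$ for every $b\in\Pi_c$ with $\Delta(b)>0$, and $G$ is at most polylogarithmic in $N$. Then, as $N\to\infty$,*
$$N\ell(\eta,c)-2H\ \le\ \rho_N^*(M)\ \le\ N\ell(\eta,c)+\tilde O(\sqrt N).$$
*Algorithm 1 attains this upper bound with $\Lambda_N=\sqrt{N/(Sd)}$, which does not depend on $P$ or $R$. If $\ell(\eta,c)=0$, its regret is at most $51HL\sqrt{SAN}+H$ for all large $N$.*

*Proof.* For the lower bounds, apply Theorem 4.6 with no offline data and the constant baseline $b$, where $b$ attains $\Phi_N$ or $\ell$. In the second case $\kappa_{\eta-c}(b)=\infty$. The factor $1-1/N$ costs at most $H$.

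For the upper bounds, note that
$$\frac{6N}{S\Lambda_N}+3\Lambda_Nd=9\sqrt{Nd/S}\le51HL\sqrt{SAN}.$$
For (i), write $\Phi=\Phi_N(\eta,c+\epsilon)$ and take $K=\Phi+H$. Any policy counted in $\ell_K$ has escape cost above $\Phi$, so it has $N\Delta(b)\le\Phi$. Thus $N\ell_K\le\Phi$. Now apply (9) with $\Lambda=\max\{\Lambda_N,\Gamma(K+H)\}$.

For (ii), recall that $\Pi$ is finite. We can therefore fix $\epsilon$ so that $\Pi_{c+\epsilon}=\Pi_c$ and no suboptimal $b\in\Pi_c$ has depth in $(\eta-c-\epsilon,\eta-c]$. Fix $K$ larger than every finite value of $\kappa_{\eta-c-\epsilon}$. Then $\ell_K=\ell(\eta,c)$. For large $N$ we have $\Lambda_N\ge\Gamma(K+H)$, and (9) gives both claims. ∎

In particular, the critical budget of $M$ is
$$\eta^*=c+\max\{D(b):b\in\Pi_c,\ \Delta(b)>0\}.$$
For $\eta<\eta^*$, regret is linear. For $\eta>\eta^*$, it is eventually $\tilde O(H\sqrt{SAN})$, which is the minimax rate without any constraint (Azar et al., 2017; Domingues et al., 2021).

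## 5 EXAMPLES

We apply the results in five settings. Details are in Appendix B.

**A course of treatment.** Let $H=3m$ and $c\le1/4$. The state consists of the step and the number $j\in\{0,\dots,m\}$ of doses received, starting from $0$. Waiting earns $1/2$ and leaves $j$ unchanged. While $j<m$, a dose earns $1/2-c$ and increases $j$. At $j=m$, a dose earns $1/2+c$.

The policy $b$ that always waits lies in $\Pi_c$ and has $D(b)=\Delta(b)=mc$. Hence every budget below $(m+1)c$ loses at least $cH/3$ per episode. The critical budget can thus grow linearly with the horizon, even though the optimal policy here also lies in $\Pi_c$.

Now suppose that, while $j<m$, waiting increases $j$ with probability $1/(2H)$. Then $b$ has depth $0$. However, for $\eta=(i+1)c$ with an integer $1\le i<m$, its escape cost is at least $mc\,2^{m-i}$. A trap that can be escaped may still be exponentially expensive.

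**Coverage.** Suppose that, at every step, the state distribution of an optimal policy is at most $C$ times that of $b$. By (1),
$$\Delta(b)\le H\sum_t\mathbb P^{\pi^*}\big((t,s_t)\text{ is improvable}\big)\le H^2C\,\mathbb P^b(\tau\le H).$$
Since $b$ is a $0$-probe of itself, $\kappa_0(b)\le H^2C$. If this holds for every $b$, then $\Phi_N\le H^2C$ at every budget.

**Ergodic MDPs.** In the stationary setting of Xu et al., Markov's inequality shows that the baseline visits any given state within an episode with probability at least $1/2$. In this case Theorem 4.3 holds with $K=0$ and with $\ell_K$ replaced by $0$. Taking $c=\eta/2$, $\epsilon=\min\{1,\eta/2\}$ and $\Lambda=\max\{\Lambda_N,\Gamma H\}$ gives
$$\rho=\tilde O\big(H\sqrt{SAN}+H^9G^2S^2A/\epsilon^2\big).$$
The leading term is smaller than theirs by a factor of $H^{5/2}\sqrt S/\eta$.

**Continuous states.** Let $s'=\Theta\phi(s,a)+\mathcal N(0,I_p)$, as in Kakade et al. (2020). The rewards and the features $\phi\in\mathbb R^m$ are known, and $\phi$ and the rows of $\Theta$ have norm at most $1$. Ridge regression satisfies (2) and (3) with $d=\tilde O(H^2pm^2)$. Take $\Lambda=\sqrt{NH/d}$ and $\delta=1/N$. Whenever $\Lambda\ge\Gamma(K+H)$, bound (8) gives
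$$\rho\le N\ell_K+\tilde O\big(H^{3/2}m\sqrt{pN}\big).$$
No state needs to be revisited. This guarantee is statistical, in that it assumes (6) is solved exactly.

**The margin is needed.** There are MDPs of constant size with $\Phi_N(\eta,c+\epsilon)\le1/2$ and $\rho_N^*=\Omega(\epsilon^{-2})$ at $N=\Theta(\epsilon^{-2})$. So the margin $\epsilon$ in Theorem 4.8(i) cannot be removed, and its exponent is optimal.

## 6 CONCLUSION

We have shown that the long-run cost of uniformly conservative exploration comes entirely from policies whose improvable states lie beyond the budget. One algorithm pays this cost and no more, without knowing which policies are traps.

Three limitations remain. First, the polynomial factor in the finite-$N$ bound is large, and we have not optimized it. Second, the lower bound is for layered tabular MDPs. A learner that knows of further structure, such as stationarity, can sometimes do better. Third, $\rho_N^*$ is a worst case over offline data and baselines, and a particular dataset may avoid the worst trap.

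## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 1988.

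S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

D. Li, R. Huang, C. Shen, and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. *ICML*, 2023.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.

S. Ross, G. Gordon, and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

I. Szita and A. Lőrincz. The many faces of optimism: A unifying approach. *ICML*, 2008.

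M. Turchetta, F. Berkenkamp, and A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. *NeurIPS*, 2016.

M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, and A. Krause. Safe exploration via policy priors. *ICLR*, 2026.

W. Xu, J. Y. Ma, K. Xu, H. Bastani, and O. Bastani. Uniformly conservative exploration in reinforcement learning. *AISTATS*, 2023. arXiv:2110.13060.

J. Yang, P. Li, T. Li, A. Wierman, and S. Ren. Anytime-competitive reinforcement learning with policy prior. *NeurIPS*, 2023.

Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

## A Proofs for Section 4

### A.1 The tabular estimator

Let $\mathrm{var}_t(s,a)$ be the variance of $V_{t+1}^*$ under $P(\cdot\mid s,a)$. In the tabular case, $\mathcal E_k$ also requires that, for all $t$ and all pairs with $n=n_k(s,a)\ge1$,
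$$\big|(\hat P-P)V_{t+1}^*(s,a)\big|\le\sqrt{2\,\mathrm{var}_t(s,a)L/n}+HL/n.\tag{11}$$

View the transitions from each pair as an i.i.d. sequence revealed in order. Fix a pair and a count $n\le2NH$. By Bernstein's inequality, (11) fails for a given $t$ with probability at most $2e^{-L}$. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\mathbb P\big(\mathrm{KL}(\hat P\,\|\,P)>x\big)\le(n+1)^Se^{-nx},$$
which is at most $e^{-L}$ for $x=2SL/n$. We have $h^2\le\mathrm{KL}/2$, and rewards at visited pairs are known exactly. A union bound shows that $\mathcal E$ fails with probability at most $2NH\cdot SA(2H+1)e^{-L}\le\delta$.

For (3), put $n_1=16H^2SL\ge H$, so that $\alpha=\min\{1,n_1/n_k\}$. At the $j$th online visit to a pair, its count at the start of the episode is at least $j-H$. Hence $\alpha\le2n_1/j$: this is trivial if $j\le2n_1$, and otherwise $j-H\ge j/2$. The left side of (3) is at most the sum of $\alpha$ over all visits, which is at most $2n_1SA(1+\log NH)\le d$.

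### A.2 Proof of Lemma 4.2

Let $Q,V$ and $\hat Q,\hat V$ be the values of $\bar\pi$ in $M$ and $\hat M$. The function $r+V_{t+1}(s')$ lies in $[0,H]$, so (2) gives
$$|Q_t-\hat Q_t|(s,a)\le H\sqrt{2w(s,a)}+\hat P|V_{t+1}-\hat V_{t+1}|(s,a).$$
Unrolling gives $|Q_t-\hat Q_t|(s,a)\le\sqrt2Hu_t(s)$ for every $a$. The lemma follows because $2\sqrt2\le3$. ∎

We also verify the claim after Assumption 2.2. Suppose $\bar\pi$ is greedy for the values $\bar Q$ obtained with a penalty between $0$ and $G_0\sqrt w$. Then
$$\hat Q_t(s,a)-G_0u_t(s)\le\bar Q_t(s,a)\le\bar Q_t(s,\bar\pi_t(s))\le\hat V_t(s).$$
Thus $-\hat g\le G_0u$, and Lemma 4.2 gives $-g^{\bar\pi}\le(G_0+3H)u$.

### A.3 Proof of Lemma 4.4

Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the interrupted rollout of $\pi$ in $M$ and $\hat M$. Let $\sigma$ be the step of interruption, with $\sigma=H+1$ if there is none.

**Change of measure.** Since $(1-\alpha)w\le\alpha/(16H^2)$, we have
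$$\mathbb E\sum_{t<\sigma}w(s_t,a_t)\le\frac q{16H^2},\qquad \hat{\mathbb E}\sum_{t<\sigma}w(s_t,a_t)\le\frac{\hat q}{16H^2}.\tag{12}$$
Let $\mathbb P^{(t)}$ use $M$ through step $t$ and $\hat M$ afterwards. Consecutive laws differ in only one kernel, so
$$h^2(\mathbb P^{(t)},\mathbb P^{(t-1)})\le\mathbb E[\mathbf 1\{t<\sigma\}w(s_t,a_t)].$$
The triangle inequality, Cauchy–Schwarz and (12) give $h^2(\mathbb P,\hat{\mathbb P})\le q/(16H)$. Exchanging the two models gives the same bound with $\hat q$. For any function $0\le f\le F$ of the rollout, the triangle inequality in $L^2$ then yields
$$\Big|\sqrt{\mathbb Ef}-\sqrt{\hat{\mathbb E}f}\Big|\le\sqrt{2F}\,h(\mathbb P,\hat{\mathbb P})\le\sqrt{\frac{F\min\{q,\hat q\}}{8H}}.\tag{13}$$

Taking $f=\mathbf 1\{\sigma\le H\}$ shows that $q$ and $\hat q$ are within a factor $(1+1/\sqrt8)^2\le2$. Nothing so far depends on the starting step or state. Since the total reward lies in $[0,H]$,
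$$|v-\hat v|\le\sqrt2H\,h(\mathbb P,\hat{\mathbb P})\le\sqrt{Hq/8}\le\frac{\Lambda q}4+\frac H{8\Lambda}.$$

**The tabular bound.** Every pair played before $\sigma$ has $\alpha<1$. It has therefore been visited, its reward is exact, and $w=SL/n$. Let $g_t^*=V_t^*-Q_t^*$, and define
$$Y=V_\sigma^*(s_\sigma)+\sum_{t<\sigma}g_t^*(s_t,a_t)\in[0,H^2],\qquad X=\sum_{t<\sigma}\mathrm{var}_t(s_t,a_t)\in[0,H^3/4].$$
Summing $r_t=V_t^*(s_t)-g_t^*(s_t,a_t)-PV_{t+1}^*(s_t,a_t)$ over $t<\sigma$ and taking expectations gives
$$v=V_1^*(s_1)-\mathbb EY,\qquad \hat v=V_1^*(s_1)-\hat{\mathbb E}Y+\hat{\mathbb E}\sum_{t<\sigma}(\hat P-P)V_{t+1}^*(s_t,a_t).\tag{14}$$
By (7), $\mathbb EY\le\Delta(\pi)+Hq$. Hence (13) implies
$$|\mathbb EY-\hat{\mathbb E}Y|\le\sqrt{Hq\,\mathbb EY/2}+Hq/8\le\sqrt{Hq\Delta(\pi)/2}+Hq.$$

It remains to bound the last term of (14). Removing the interruption can only increase $\mathbb EX$. For the uninterrupted rollout, $0\le PV_{t+1}^*(s_t,a_t)\le V_t^*(s_t)\le H$ and $V^*_{H+1}=0$, so
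$$\mathbb EX\le\sum_t\mathbb E\big[V_t^*(s_t)^2-(PV_{t+1}^*(s_t,a_t))^2\big]\le2H\sum_t\mathbb E\big[V_t^*(s_t)-PV_{t+1}^*(s_t,a_t)\big]\le2H^2.$$
By (13), $\sqrt{\hat{\mathbb E}X}\le(\sqrt2+1/\sqrt{32})H\le1.6H$. By (12), $\hat{\mathbb E}\sum_{t<\sigma}L/n\le q/(8H^2S)$. Using (11) and Cauchy–Schwarz, the last term of (14) has absolute value at most
$$1.6H\sqrt{\frac{2q}{8H^2S}}+\frac q{8HS}\le\sqrt{q/S}.$$
Altogether,
$$|v-\hat v|\le\sqrt{\frac{Hq\Delta(\pi)}2}+Hq+\sqrt{\frac qS}\le\Big(\frac{\Lambda q}{16}+\frac{2H\Delta(\pi)}\Lambda\Big)+\frac{\Lambda q}{16}+\Big(\frac{\Lambda q}8+\frac2{S\Lambda}\Big),$$
as claimed. ∎

### A.4 Proof of Lemma 4.5

Let $\theta=\epsilon/(14H^2G)$, so that $\Gamma=16H^2/\theta^2$. Call $(t,s)$ *settled* if $u_t(s)\le\theta$, and *unsettled* otherwise.

**Rounding the baseline.** Define $b\in\Pi$ backwards in $t$. At an unsettled state, let $b_t(s)=\bar\pi_t(s)$. At a settled state, let $b_t(s)$ maximize $Q_t^b(s,\cdot)$ in the true MDP. By construction, *every improvable state of $b$ is unsettled*.

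Backward induction gives $V^b\ge V^{\bar\pi}$. The two policies differ only at settled states, where Assumption 2.2 gives $-g^{\bar\pi}\le G\theta$. Telescoping therefore gives $V^b\le V^{\bar\pi}+HG\theta$. The same bounds hold for the $Q$ functions, so
$$|g^b-g^{\bar\pi}|\le HG\theta.$$
In particular, $b\in\Pi_{c+\epsilon}$.

At a settled state we have $g^b\ge0$. Using Lemma 4.2 and $1/(HN)\le\epsilon/(2H)$, every action at such a state satisfies
$$\bar g_t(s,a)\le g_t^b(s,a)+HG\theta+6H\theta+\frac1{HN}\le g_t^b(s,a)+\frac\epsilon H.\tag{15}$$

**Case 1: $\kappa_{\eta-c-\epsilon}(b)\ge K$.** Then $\Delta(b)\le\ell_K$. The policy $b$ is charged $0$ at unsettled states, and at most $\epsilon/H$ at settled states by (15). It is thus certified, and we take $\pi=b$.

**Case 2: $\kappa_{\eta-c-\epsilon}(b)<K$.** Choose an $(\eta-c-\epsilon)$-probe $\pi'$ of $b$ with
$$\Delta(b)+\mathbb E^{\pi'}Z\le K\,\mathbb P^{\pi'}(\tau\le H).$$
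Let $\pi$ follow $\pi'$ until the first step $\tau'$ at an unsettled state, with $\tau'=H+1$ if there is none. At that step, $\pi$ takes the action that attains $u_{\tau'}(s_{\tau'})$. Afterwards it follows $\bar\pi$. Since improvable states are unsettled, $\tau'\le\tau$. Thus
$$p:=\mathbb P^\pi(\tau'\le H)\ge\mathbb P^{\pi'}(\tau\le H).$$

First, $\pi$ is certified. Each charge before $\tau'$ obeys (15). The charge at $\tau'$ is at most $c+\epsilon/H$, and later charges are zero. The total is at most $(\eta-c-\epsilon)+c+\epsilon=\eta$.

Second, (1) with stopping time $\tau'$ gives
$$\Delta(\pi)\le\Delta(b)+\mathbb E^{\pi'}Z+Hp\le(K+H)p.$$

Third, consider the continuation of $\pi$ from an unsettled state. Its interruption probability in $\hat M$, written as an expectation over the uninterrupted rollout, is
$$\hat{\mathbb E}\Big[1-\prod_i(1-\alpha(s_i,a_i))\Big]\ge\hat{\mathbb E}\max_iw(s_i,a_i)\ge\Big(\frac1H\hat{\mathbb E}\sum_i\sqrt{w(s_i,a_i)}\Big)^2\ge\frac{\theta^2}{H^2}.$$
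By Lemma 4.4, its interruption probability in $M$ is at least half of this. Hence $q(\pi)\ge p\theta^2/(2H^2)=8p/\Gamma$, and
$$\Delta(\pi)\le\tfrac18(K+H)\Gamma q(\pi)\le\tfrac18\Lambda q(\pi).\qquad∎$$

### A.5 Proof of Lemma 4.7

Let $\gamma$ be the minimum of $1$ and the positive values of $g^b$. Choose $n_0$ so that
$$\lambda:=C/\sqrt{n_0}+H\sqrt{2SL/n_0}\le\gamma/(3H).$$
Work on $\mathcal E$, before $U$ has been played. Let $\bar Q,\bar V$ be the penalized values. We show by backward induction that $|\bar V_t-V_t^b|\le(H+1-t)\lambda$.

Outside $U$, the induction hypothesis and (2) give $|\bar Q_t-Q_t^b|\le(H+1-t)\lambda\le\gamma/3$. On $U$, we have $\bar Q_t\le H-C\le-1$, whereas $\bar Q_t(s,b_t(s))\ge-1/3$. The greedy action therefore lies outside $U$, where the maximum of $Q_t^b$ is $V_t^b$. This completes the induction.

The greedy action has $0\le g^b\le2\gamma/3$, and hence $g^b=0$. So the baseline has value function $V^b$. ∎

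## B Example Details

**A course of treatment.** Put $x=H-t+1-2(m-j)$. Then $V_t^*-V_t^b=c[x]_+$. Relative to the optimal policy, waiting has deficit $c([x]_+-[x-1]_+)$. A dose at $j<m$ has deficit $c([x]_++1-[x+1]_+)$, and a dose at $j=m$ is optimal. All of these are at most $c$.

In the random variant, $V^b$ and $g^b$ are unchanged, and $\Delta(b)\ge mc$. An $ic$-probe gives at most $i$ doses before reaching $j=m$, so it needs at least $m-i$ random increases. This has probability at most $\binom H{m-i}(2H)^{-(m-i)}\le2^{-(m-i)}$.

**Ergodic MDPs.** Only Lemma 4.5 changes. If every state is settled, the rounded policy $b$ is optimal, and it is certified as in Case 1. Otherwise, some pair $(s,a)$ has $w(s,a)>\theta^2/H^2$. Let $\pi$ follow the baseline, except that it plays $a$ at its first visit to $s$. This policy is certified and has $q(\pi)\ge\theta^2/(2H^2)=8/\Gamma$. So $\Delta(\pi)\le H\le\Lambda q(\pi)/8$ whenever $\Lambda\ge\Gamma H$.

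**Continuous states.** Let $\Sigma_k=I+\sum\phi\phi^\top$, summed over the data, and let $\hat\Theta_k$ be the ridge estimate. Apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each row. With probability at least $1-\delta$, for all $k$, each row of $\hat\Theta_k-\Theta$ has $\Sigma_k$-norm at most
$$B=1+\sqrt{m\log(1+2NH)+2\log(p/\delta)}.$$
Gaussians with identity covariance and means $y,y'$ have $h^2\le\|y-y'\|^2/8$. So (2) holds with $w_k=\min\{1,pB^2\|\phi\|^2_{\Sigma_k^{-1}}/8\}$. Moreover,
$$\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\ge\log\Big(1+\sum_t\|\phi_{k,t}\|^2_{\Sigma_k^{-1}}\Big)\ge\frac12\min\Big\{1,\sum_t\|\phi_{k,t}\|^2_{\Sigma_k^{-1}}\Big\}.$$
Summing over $k$ gives (3) with $d=4H^2pmB^2\log(1+2NH)$.

**The margin is needed.** Let $H=3$, $c=1/4$, $\eta=3/8$ and $\epsilon\le1/64$. From $s_1$, action $0$ leads to a state $y$ and action $1$ leads to a state $x$. Rewards in the first two steps are $1/2$, except that $R(x,1)=1$. The third state pays either $3/4$ or $1/4$. Under either action, the better one has probability $1/2$ from $y$ and $1/4+2\epsilon$ from $x$.

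Every policy in $\Pi_{c+\epsilon}$ plays $0$ at $x$. If it plays $0$ at $s_1$, a probe reaches $x$ surely with deficit $1/8-\epsilon$. Otherwise, $s_1$ is itself improvable. In both cases the escape cost is at most $1/2$, so $\Phi_N(\eta,c+\epsilon)\le1/2$.

Take the constant baseline $b\equiv0$ and no offline data. Define $M'$ by setting $R(x,1)=1/4$ and replacing the probability $1/4+2\epsilon$ by $1/4-2\epsilon$. In $M'$, every episode is admissible, and playing $(x,1)$ violates (4).

Until $(x,1)$ is played, each episode contributes at most $106\epsilon^2$ to the KL divergence between $M$ and $M'$. Let $N=\lfloor1/(848\epsilon^2)\rfloor$. By Pinsker's inequality, a uniformly conservative algorithm never plays $(x,1)$ in $M$ with probability at least $3/4-1/N$. On that event every episode is admissible and has $\sum_tg_t^*(s_t,a_t)\ge3/8$. Hence $\rho_N^*=\Omega(\epsilon^{-2})$.

## C Further Discussions

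**Related work.** The closest work is that of Xu et al. (2023), who introduced constraint (4) and the device of tracking an upper bound on the deficit during an episode. For a fixed baseline and constraints on expected return, conservativeness costs only an additive term in the regret. This holds for cumulative constraints (Garcelon et al., 2020; Yang et al., 2022) and for episode-wise ones (Li et al., 2023). Theorem 4.8 shows that the pathwise constraint behaves differently, and identifies when.

Yang et al. (2023) enforce pathwise cost constraints against a fixed prior policy under Lipschitz assumptions, and upper bound the resulting loss. Turchetta et al. (2016) and Wendl et al. (2026) expand a safe set under a fixed safety constraint, the latter with an enlarged exploration bonus. In our setting, the constraint itself moves with the data. The myopic exploration gap of Dann et al. (2022) also measures how hard it is to refute a suboptimal policy locally, but for a prescribed exploration rule. Our notion of depth is inspired by the critical depth in simulated annealing (Hajek, 1988).

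**Techniques.** Lemma 4.5 is a budgeted version of the explore-or-exploit principle of Kearns and Singh (2002). The prize in (6) follows the optimistic initial model of Szita and Lőrincz (2008). Obtaining minimax regret from a bonus of order $1/n$, by bounding the total variance separately, is due to Lee and Oh (2025). The Hellinger change of measure follows Foster et al. (2021), and planning with a rounded cumulative cost appears in McMahan and Zhu (2024). Assumption 2.1 is the recoverability condition used in imitation learning (Ross et al., 2011). The new ingredients are the escape cost, the rounding of the baseline that connects it to what can be certified from data, and the matching lower bound.
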